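# Freedom of choice forces small winning strategies: a Caccetta–Häggkvist-type bound for games

Claude

*Autonomous unpublished manuscript*

Small winning strategies are hard to find. We ask when they are guaranteed to exist. With a single player, freedom of choice suffices: a digraph with $N$ vertices and minimum out-degree $d$ has a cycle of length $O(N/d)$. We prove a counterpart for two players.

Consider a safety or Rabin game in which player 0 has at most $N$ positions, and player 1 has at most $M\ge N$ positions, each with between $1$ and $r$ successors. Suppose that player 0 can win while offering, in every round, $d$ moves with pairwise disjoint sets of outcomes. For fixed $r\ge2$, she then has a winning strategy of size
$$O\big(\Phi\log^2(2M/N)\big),\qquad\text{where}\quad \Phi=\frac{N^{1/(r-1)}M^{(r-2)/(r-1)}}{d}.$$
For $5rd\le N\le M\le Nd$, some such games require size $\Omega(\Phi)$. In particular, an opponent with two replies costs only a polylogarithmic factor over the one-player bound, and we show that one logarithmic factor is unavoidable. As an application, in safety games where every position of player 0 has linearly many such moves, a smallest arena-based strategy can be computed in quasi-polynomial time for $r=2$, while the problem is NP-hard under randomised reductions for $r=3$.

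## 1 Introduction

In synthesis, a winning strategy is the implementation to be built. In model checking, it is the explanation shown to the user. Its size matters in both cases.

Ehlers [6] studied two measures of this size. An *arena-based* strategy sees the current position, and its size is the number of combinations of position and memory content that it can reach. A *stand-alone* strategy is a Moore automaton that sees only the opponent's actions, and its size is its number of states. For both measures, he showed that the minimum is NP-hard to approximate within any constant, already in safety games.

These results concern arbitrary games. Many specifications, however, leave the system much freedom, and one expects to be able to spend this freedom on keeping the play in a small part of the arena. This raises the question that we study: *how small a strategy is guaranteed by a given amount of choice?*

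The arena-based measure suggests where to look, because in one-player games it is the length of a lasso. The relation between choice and short cycles is a classical subject. Caccetta and Häggkvist [3] conjectured that minimum out-degree $d$ on $N$ vertices forces a cycle of length at most $\lceil N/d\rceil$, and Chvátal and Szemerédi [5] proved this up to an additive constant.

With two players, a move has several possible outcomes, and a strategy must deal with all of them. The number of available moves then gives no bound in terms of $N$. All moves of a position could share an outcome, and the opponent could use these outcomes to lead the play through the whole arena. We therefore count moves with *pairwise disjoint* sets of outcomes. For one player, this is the usual out-degree.

Suppose that every position has $d$ such moves, each with at most $r$ outcomes. A random set of positions of density $(\ln d/d)^{1/r}$ contains all outcomes of some move of almost every position. Repairing the exceptions gives a strategy of size about $N/d^{1/r}$, which is $N/\sqrt d$ for a binary opponent. We show that this is far from optimal. One outcome of each move comes almost for free, and the correct exponent is $1/(r-1)$.

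### 1.1 Scope of this paper

For fixed $r\ge 2$, we determine the worst-case size of a smallest winning strategy up to a factor $O(\log^2(2M/N))$. Here $N$ and $M$ bound the numbers of positions of the two players, and $5rd\le N\le M\le Nd$. The answer has the shape of the Caccetta–Häggkvist bound, with the number of vertices replaced by a weighted geometric mean of $N$ and $M$. It is $N/d$ for $r=2$ and $\sqrt{NM}/d$ for $r=3$.

The bounds hold for both size measures, and for Rabin conditions and their special cases. The upper bound extends to conditions that need memory, at the price of a factor equal to the number of memory states.

Section 2 gives the definitions and reduces the question to one about closed sets of positions. Section 3 summarises the results. We prove the upper bound in Section 4 and the lower bounds in Section 5. Section 6 draws algorithmic consequences, and Section 7 discusses what remains open.

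### 1.2 Related work

Ehlers and Moldovan [7] and Geeraerts, Goossens and Stainer [9] study the computation of sparse or succinct strategies in safety games. Strategies that allow several moves at once are known as permissive strategies [1]. We are not aware of earlier size bounds for two-player games in terms of the amount of choice. For the one-player problem, see Sullivan's survey [14].

The closest result that we know is undirected. Golovnev, Gur and Shinkar [10] find, in an $(r+1)$-uniform hypergraph with $N$ vertices and $Nd$ edges, a set of about $N/d^{1/(r-1)}$ vertices, up to logarithmic factors, that spans more edges than it has vertices. They pay for all but two vertices of each edge and then use the logarithmic girth of the remaining graph. We share the first idea and the exponent. Their second step is not available here: every position of a strategy needs a move of its own, and digraphs of large out-degree can have large girth. Janzer, Sudakov and Tomon [12] prove a related bound for small subgraphs of large average degree, also up to polylogarithmic factors.

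Our replacement for the girth argument composes subsequences of a few independent random maps. It is in the spirit of the random subproducts of Erdős and Rényi [8], which Chattopadhyay, Torán and Wagner [4] carried over to quasigroups. Our maps have no algebraic structure and need not be injective. The logarithmic lower bound uses a known fact about balanced sets of residues [2, 13].

## 2 Preliminaries

Logarithms are binary unless written $\ln$. Constants in $O(\cdot)$ may depend on $r$.

### 2.1 Games

We use the model of [6]. An arena has finite sets $V_0,V_1$ of positions, finite action sets $A_0,A_1$, partial functions $E_0:V_0\times A_0\rightharpoonup V_1$ and $E_1:V_1\times A_1\rightharpoonup V_0$, and an initial position $v_0\in V_0$. A player who picks an unavailable action loses. The winner of an infinite play is determined by the set of elements of $V_0$ that occur infinitely often. In a safety game, player 0 wins all infinite plays.

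From now on, *position* means an element of $V_0$, and we call the elements of $V_1$ *moves*. The moves of a position $v$ are the values $E_0(v,a)$. The *outcomes* of a move $w$ are the values $E_1(w,a)$, and they form the set $\operatorname{Out}(w)$. A game has *branching* $r$ if $1\le|\operatorname{Out}(w)|\le r$ for every move $w$.

We use two standard facts [11]. If player 0 wins a Rabin game, she wins it positionally; this covers safety, Büchi, co-Büchi and parity conditions. For every Muller condition, she needs a number of memory states that depends only on the condition. For a generalised Büchi condition with $k$ sets, $k$ states suffice.

### 2.2 Strategy types

An *arena-based* strategy has a finite memory. It chooses its move and its next memory state from the current memory state and position. Its size is the number of pairs of memory state and position that occur in its plays.

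A *stand-alone* strategy is a Moore automaton with inputs $A_1$ and outputs $A_0$. Its size is its number of states.

### 2.3 Robust games

**Definition 1.** A *$d$-fan* at a position $v$ is a set of $d$ moves of $v$ with pairwise disjoint outcome sets. In the *$d$-offering game*, player 0 must name a $d$-fan at the current position, and player 1 picks a move of the fan and one of its outcomes. The winning condition is unchanged. A game is *$d$-robust* if player 0 wins its $d$-offering game.

For example, a safety game with a $d$-fan at every position is $d$-robust.

Robustness is a form of fault tolerance. In a $d$-robust game, player 0 wins even if, in each round, the opponent names $d-1$ positions that must not be outcomes of her next move. Conversely, if the branching is $r$ and she tolerates $r(d-1)$ such positions, she can build her fans greedily, so the game is $d$-robust.

### 2.4 On strategies and closed sets

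Once a winning strategy for the offering game is fixed, the winning condition plays no further role.

**Definition 2.** A *$d$-system* of branching $r$ consists of:

- a finite set $V$ of positions, with an initial position $v_0$;
- a finite set $W$ of moves, each with a non-empty set $\operatorname{Out}(w)\subseteq V$ of at most $r$ outcomes;
- for each $v\in V$, a fan $W(v)\subseteq W$ of $d$ moves with pairwise disjoint outcome sets.

A set $S\subseteq V$ is *closed* if every $v\in S$ has a move $w\in W(v)$ with $\operatorname{Out}(w)\subseteq S$.

**Lemma 3.**

(a) *Suppose that a game has branching $r$, at most $N$ positions and at most $M$ moves, and that player 0 wins its $d$-offering game with $m$ memory states. Then there is a $d$-system of branching $r$, with at most $mN$ positions and $mM$ moves, in which every closed set $S$ containing the initial position yields winning strategies of both types of size at most $|S|$.*

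(b) *Every $d$-system can be turned into a $d$-robust safety game with the same positions, moves and branching, in which every winning strategy of either type is at least as large as a smallest closed set containing $v_0$.*

*Proof.* (a) The positions of the system are the pairs $(\kappa,v)$ of memory state and position reached by the offering strategy. Suppose that at $(\kappa,v)$ it offers the fan $F$ and updates its memory to $\kappa'$. Give $(\kappa,v)$ the moves $(\kappa',w)$ for $w\in F$, with outcomes $\{\kappa'\}\times\operatorname{Out}(w)$.

At each element of $S$, choose a move whose outcomes lie in $S$. This is an arena-based strategy of size at most $|S|$. Its plays are plays of the offering strategy, so it wins. A Moore automaton with state set $S$ simulates it: it outputs an action for the chosen move, and follows the opponent's action to the corresponding outcome.

(b) For $w\in W(v)$, give player 0 an action $(v,w)$ that is available only at $v$ and leads to $w$. Let player 1 choose among the outcomes. The positions visited by a winning strategy form a closed set containing $v_0$, which proves the claim for arena-based strategies. A winning Moore automaton needs, for each visited position $v$, a state with an output of the form $(v,w)$. These states are distinct. □

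## 3 An overview of the results

For $r\ge2$ and $N\le M$, put
$$\Phi=\frac Md\Big(\frac NM\Big)^{1/(r-1)},\qquad L=\log\frac{2M}{N}.$$
Thus $N/d\le\Phi\le M/d$ and $L\ge1$. A $d$-system with $N$ positions uses at most $Nd$ moves, so the case $M=Nd$ places no restriction on the number of moves.

We prove the following for games of branching $r$ with at most $N$ positions and $M$ moves.

- **Corollary 7:** Every $d$-robust Rabin game has winning strategies of both types of size $O(\Phi L^2)$. For a general winning condition, the bound is $O(m\Phi L^2)$ if the offering game is won with $m$ memory states.
- **Theorem 10:** For $5rd\le N\le M\le Nd$, some $d$-robust safety games require size $\Omega(\Phi)$. For $r=2$, some require size $\Omega(\Phi L)$.
- **Corollaries 11 and 12:** For safety games, the upper bound is attained in expected polynomial time. When all positions have fans of linear size, exact minimisation of the arena-based size takes quasi-polynomial time for $r=2$ and is NP-hard under randomised reductions for $r=3$.

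Table 1: Worst-case size of a smallest winning strategy of either type in $d$-robust safety or Rabin games, for $5rd\le N\le M\le Nd$. Factors depending only on $r$ are omitted.

| Setting | Lower bound | Upper bound |
|---|---|---|
| $r=2$ | $NL/d$ | $NL^2/d$ |
| $r=3$ | $\sqrt{NM}/d$ | $\sqrt{NM}\,L^2/d$ |
| $r\ge3$ | $\Phi$ | $\Phi L^2$ |
| $r\ge2$, $M=N$ | $N/d$ | $N/d$ |
| $r\ge3$, $M=Nd$ | $N/d^{1/(r-1)}$ | $N\log^2(2d)/d^{1/(r-1)}$ |

## 4 Robust games have small winning strategies

**Theorem 4.** *Fix $r\ge2$ and let $N\le M$. Every $d$-system of branching $r$ with at most $N$ positions and at most $M$ moves has a closed set of size $O(\Phi L^2)$ that contains $v_0$. Given the system, such a set can be found in expected time polynomial in $M$.*

The proof has three steps. First, we mark $O(\Phi)$ random moves, so that a typical position has a move in which all outcomes but one are taken care of. Following the remaining outcome defines a random map on the positions. Second, we use $O(L)$ independent maps of this kind to lead most positions to a small set of hubs. Third, we handle the exceptions with a sequence of increasingly reliable copies of this construction.

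We begin with some normalisation. Discard the moves that belong to no fan. Since $\Phi L^2$ is non-decreasing in $M$, we may assume $M\le Nd$. Also $d\le N$, so $\Phi\ge1$.

Put $K=\lceil Nd/M\rceil\le 2Nd/M$. Replace a move that lies in $t$ fans by $\lceil t/K\rceil$ copies, each lying in at most $K$ of these fans. This does not change the closed sets. Afterwards, *there are at most $M+Nd/K\le2M$ moves, and each lies in at most $K$ fans.*

Let $s$ be the least number of the form $2^i$, $i\in\mathbb Z$, with $d(s/4)^{r-1}\ge40rK$. Then $s\le8(80rN/M)^{1/(r-1)}$, and hence
$$sM/d=O(\Phi).\tag{1}$$

### 4.1 A random map

**Lemma 5.** *Suppose that $s\le1$, and put $D=d/4^r$. There is a random pair $(f,P)$, consisting of a partial map $f:V\rightharpoonup V$ and a set $P$ of marked moves, with the following properties.*

1. *$\mathbb E|P|=O(\Phi)$.*
2. *For each $v$, the value $f(v)$ is defined with probability at least $9/10$. Conditioned on this event, it equals any given position with probability at most $1/D$.*
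3. *If $f(v)$ is defined, then it is an outcome of a move of $v$ whose other outcomes each have a marked move.*

*Proof.* List the outcomes of each move $w$ as $a_1(w),\dots,a_r(w)$, with repetitions if necessary. For $j=2,\dots,r$, let $P_j$ contain each move with probability $q=s/d$, all choices being independent. Let $P$ be the union of these sets. Property 1 follows from (1).

Call a position $u$ *$j$-covered* if $W(u)$ meets $P_j$. This has probability $1-(1-q)^d$, which lies between $s/2$ and $s$. If the fans of $u$ and $u'$ share $t$ moves, the covariance of the two covering events is
$$(1-q)^{2d-t}-(1-q)^{2d}\le tq.$$
For fixed $u$, these numbers $t$ sum to at most $dK$ over all $u'$, including $u'=u$. So the number $Y$ of $j$-covered positions in a fixed non-empty set $U$ has mean at least $s|U|/2$ and variance at most $sK|U|$. Chebyshev's inequality gives
$$\Pr\big[Y<s|U|/4\big]\le\frac{16K}{s|U|}.\tag{2}$$

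Fix $v$. Define
$$F_1=W(v),\qquad F_j=\{w\in F_{j-1}:a_j(w)\text{ is $j$-covered}\},\qquad d_j=d(s/4)^{j-1}.$$
The positions $a_j(w)$ for $w\in F_{j-1}$ are distinct, because $W(v)$ is a fan. Moreover, $P_j$ is independent of $F_{j-1}$. So, conditioned on any value of $F_{j-1}$ of size at least $d_{j-1}$, inequality (2) gives
$$\Pr\big[|F_j|<d_j\big]\le\frac{4K}{d_j}\le\frac{4K}{d_r}\le\frac1{10r}.$$
Hence $|F_r|\ge d_r$ with probability at least $9/10$. In that case, choose $w\in F_r$ uniformly and set $f(v)=a_1(w)$. Otherwise leave $f(v)$ undefined. Property 3 holds by construction.

A given $w\in W(v)$ lies in $F_r$ with probability at most $s^{r-1}$. It is therefore chosen with probability at most $s^{r-1}/d_r=4^{r-1}/d$. Since $a_1$ is injective on $W(v)$, property 2 follows. □

The values of $f$ at different positions may be strongly correlated. The next step allows arbitrary correlations of this kind.

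### 4.2 Routing positions to hubs

Let $T\subseteq V$ be a set of *hubs*. A *block* for $v$ is a set $B\ni v$ such that $v$, as well as every element of $B\setminus T$, has a move with all outcomes in $B$. A *router* of width $b$ consists of a hub set and, for some of the positions, a block of size at most $b$. These positions are called *routed*.

**Lemma 6.** *There is a constant $C=C(r)\ge1$ such that, for every integer $\lambda\ge L$, there is a random router of width $C\lambda$ with $\mathbb E|T|\le C\lambda\Phi$ in which each position is routed with probability at least $1-2^{-\lambda}$.*

*Proof.* Suppose first that $s>1$, so that $M/d=O(\Phi)$ by (1). Mark each move independently with probability $\min(1,\lambda/d)$, and let $T$ consist of the outcomes of the marked moves. A position $v$ with a marked move $w$ gets the block $\{v\}\cup\operatorname{Out}(w)$. It has no marked move with probability at most $e^{-\lambda}$, and $\mathbb E|T|\le2r\lambda M/d$.

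Now let $s\le1$. We run a process in which every position *holds* one move, not necessarily its own, and every move $w$ has a weight $y_w>0$. Moves may be *bought*, and then stay bought. A position is *finished* if it holds a bought move. The total weight will be preserved in expectation, while positions migrate to moves whose weight has grown.

**The process.** Each move independently draws a uniform rank $\rho_w\in\{1,\dots,d\}$ and receives the weight $y_w=N/(M\rho_w^2)$. Each position initially holds a move of least rank in its fan. Then we perform $k=160\lambda$ rounds, each with fresh randomness:

1. Buy every unbought move that has weight at least $1$ or is held by more than $D/4$ positions.
2. Toss a fair coin for each unbought move. Multiply its weight by $5/4$ on heads and by $3/4$ on tails.
3. Draw two independent pairs $(f,P)$ and $(g,P')$ from Lemma 5. Simultaneously update all unfinished positions $v$ for which both $f(v)$ and $g(v)$ are defined. If the move held by $f(v)$ is bought or has just come up heads, then $v$ takes that move. Otherwise $v$ takes the move held by $g(v)$.

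After the last round, perform step 1 once more. Let $T$ consist of the outcomes of all bought moves and of all moves marked in any round. We will route the finished positions.

**The number of hubs.** The expected total weight at the start is at most
$$2M\cdot\frac NM\cdot\frac1d\sum_{t\ge1}t^{-2}\le\frac{4N}d.$$
Step 2 preserves this expectation, and bought moves keep their weight. So the expected number of moves bought for their weight is at most $4N/d$.

A move bought for its many holders keeps these holders to the end. There are thus at most $4N/D=O(N/d)$ such moves. Finally, the $2k$ samples mark $O(\lambda\Phi)$ moves in expectation. Hence $\mathbb E|T|=O(\lambda\Phi)$.

**The probability of finishing.** Let $X(v)=0$ if $v$ is finished. Otherwise let $X(v)$ be the reciprocal of the weight of the move that $v$ holds. Let $\mu_i$ be the maximum over $v$ of $\mathbb EX(v)$ after $i$ rounds.

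The least rank in a fan is at least $t$ with probability at most $e^{-(t-1)}$. Therefore
$$\mu_0\le\frac MN\sum_{t\ge1}(2t-1)e^{-(t-1)}\le\frac{4M}N=2^{L+1}.$$

We claim that $\mu_{i+1}\le\frac{74}{75}\mu_i$. Step 1 does not increase $X$. Condition on the history up to the end of step 1 of round $i+1$. Write $X$ for the values at that time, and $X'$ for the values at the end of the round.

Fix an unfinished position $v$. Let $\pi$ be the law of $f(v)$ given that it is defined. Let $\eta\le1/5$ be the probability that $f(v)$ or $g(v)$ is undefined. Neither $\pi$ nor $\eta$ depends on the history.

If one of the two values is undefined, then $v$ keeps its move. The average of $X'(v)$ over the coins is then $\frac12(\frac45+\frac43)X(v)=\frac{16}{15}X(v)$.

Suppose instead that $f(v)=u$ and $g(v)=u'$. If $u$ is finished, then $X'(v)=0$. If not, the average of $X'(v)$ over the coins is
$$\begin{cases}\frac25X(u)+\frac8{15}X(u')&\text{if $u$ and $u'$ hold different moves,}\\[2pt] \frac25X(u)+\frac{10}{15}X(u')&\text{if they hold the same move.}\end{cases}$$
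Given that both values are defined, $u$ and $u'$ are independent with law $\pi$. If $u'$ is unfinished, its move has at most $D/4$ holders. By Lemma 5, $u$ is one of them with probability at most $1/4$. As $\frac25+\frac8{15}+\frac14\cdot\frac2{15}=\frac{29}{30}$, we obtain
$$\mathbb E[X'(v)\mid\text{history}]\le(1-\eta)\frac{29}{30}\sum_u\pi(u)X(u)+\eta\,\frac{16}{15}X(v).$$
This also holds for finished $v$, where the left side is $0$. Taking expectations proves the claim, because
$$(1-\eta)\frac{29}{30}+\eta\,\frac{16}{15}=\frac{29}{30}+\frac\eta{10}\le\frac{74}{75}.$$

Since $(74/75)^{160}<1/8$ and $\lambda\ge L\ge1$, we get $\mu_k\le2^{L+1-3\lambda}\le2^{-\lambda}$. A position that is unfinished after the final purchase has $X(v)>1$. By Markov's inequality, this happens with probability at most $2^{-\lambda}$.

**The blocks.** By induction, after $i$ rounds every position $v$ has a sequence $v=u_0,u_1,\dots,u_t$ with $t\le i$ and the following properties. Each $u_{j+1}$ is the image of $u_j$ under one of the maps drawn so far, and the move held by $v$ belongs to $W(u_t)$.

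For a position $v$ that is finished at the end, let $B$ consist of:

- the position $v$;
- for each $j<t$, the outcomes of the move of $u_j$ given by property 3 of Lemma 5;
- for each of these outcomes other than $u_{j+1}$, the outcomes of one of its marked moves;
- the outcomes of the move held by $v$.

The positions in the last two items are hubs. Those in the first two have a move with all outcomes in $B$. So $B$ is a block for $v$, and $|B|\le1+kr^2+r=O(\lambda)$. □

### 4.3 Closing the set

It remains to deal with hubs that are not routed. Being a hub and being unrouted may be correlated, so we always serve the hubs of one router by a different router.

*Proof of Theorem 4.* For $j\ge1$, put $\lambda_j=2^j\lceil L\rceil$ and $b_j=C\lambda_j$. Take independent routers $R_j$ from Lemma 6 with parameters $\lambda_j$ and hub sets $T_j$. Put $T_0=\{v_0\}$.

A *request* is a pair $(u,i)$ with $u\in T_i$. Its *level* is the least $j\ge1$ such that $j\ne i$ and $R_j$ routes $u$. To *serve* it, add the block $B$ of $u$ in $R_j$ to a set $S$, and issue the requests $(u',j)$ for all $u'\in B\cap T_j$. Start with $S=\emptyset$ and the request $(v_0,0)$, and serve each issued request once.

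By the Borel–Cantelli lemma, almost surely two of the routers route every position. All levels are then defined and bounded, so the procedure stops.

The final set $S$ contains $v_0$ and is closed. Indeed, consider a position in an added block. If it is not a hub of that block's router, it has a move inside the block. If it is a hub, a request for it was served, and it has a move inside its own block.

Let $n_j$ be the number of issued requests of level $j$, and put $\sigma_j=\sum_{i\ge j}b_in_i$. Then $|S|\le\sigma_1$. Also, for $j\ge 1$, at most $\sigma_j$ requests $(u,i)$ with $i\ge j$ are issued. In particular, $n_1+n_2\le1+|T_1|+|T_2|+\sigma_3$, which gives
$$|S|\le b_2\big(1+|T_1|+|T_2|\big)+(1+b_2)\sigma_3.\tag{3}$$
The first term has expectation $O(\Phi L^2)$.

For $j\ge3$, let $z_j$ count all requests $(u,i)$ with $i<j$ and level $j$, whether issued or not. One of the indices $j-1$ and $j-2$ differs from $i$. The corresponding router is independent of $T_i$ and must fail to route $u$. Hence
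$$\mathbb Ez_j\le2^{-\lambda_{j-2}}\sum_{i<j}\mathbb E|T_i|\le jb_j\Phi\,2^{-\lambda_{j-2}}.$$
We have $n_j\le z_j+\sigma_{j+1}$, and so $\sigma_j\le b_jz_j+(1+b_j)\sigma_{j+1}$. Since $\sigma_j=0$ for large $j$, iterating this gives
$$(1+b_2)\sigma_3\le\sum_{j\ge3}(2b_j)^{j-1}z_j.$$

Write $x=\lambda_{j-2}$. Then $2b_j=8Cx$ and $j\le2+\log x$, and different $j$ give different integers $x$. Consequently
$$\mathbb E\big[(1+b_2)\sigma_3\big]\le\Phi\sum_{x\ge1}(2+\log x)(8Cx)^{2+\log x}\,2^{-x}=O(\Phi).$$
Together with (3), this shows $\mathbb E|S|=O(\Phi L^2)$.

For the algorithm, sample each router only when it is needed. Sampling $R_j$ takes expected time polynomial in $M$ and $\lambda_j$. For $j\ge3$, it is needed only if $R_{j-1}$ or $R_{j-2}$ fails at some position, which has probability at most $2N2^{-\lambda_{j-2}}$. So one run takes expected polynomial time. Repeat until $|S|$ is at most twice the bound on its expectation. □

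Replacing $N$ and $M$ by $mN$ and $mM$ multiplies $\Phi$ by $m$ and leaves $L$ unchanged. With Lemma 3(a), we obtain:

**Corollary 7.** *Fix $r\ge2$. Consider a game of branching $r$ with at most $N$ positions and at most $M\ge N$ moves. If player 0 wins its $d$-offering game with $m$ memory states, then she has arena-based and stand-alone winning strategies of size $O(m\Phi L^2)$. For $d$-robust Rabin games one can take $m=1$, and for $d$-robust generalised Büchi games with $k$ sets one can take $m=k$.*

In a one-player game, moves with the same outcome can be identified, so we may take $M=N$. For $d$-robust Rabin automata, the corollary then gives accepting lassos of length $O(N/d)$, which is the Caccetta–Häggkvist order of magnitude.

## 5 Lower bounds for robust games

We use two families of systems. The first is random, and its analysis is a standard first-moment calculation.

**Lemma 8.** *Let $r\ge2$, $\delta\ge1$ and $n\ge r\delta$ be integers. Independently give each of $n$ positions $\delta$ moves of its own, whose outcome sets form a uniformly random sequence of pairwise disjoint $r$-sets. With probability at least $1/2$, every non-empty closed set has more than $n(9\delta)^{-1/(r-1)}$ elements.*

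*Proof.* A given position has a move inside a given $k$-set with probability at most $\delta(k/n)^r$. For $1\le k\le n(9\delta)^{-1/(r-1)}$, the expected number of closed $k$-sets is therefore at most
$$\Big(\frac{en}k\Big)^k\Big(\delta\Big(\frac kn\Big)^r\Big)^k=\Big(e\delta\Big(\frac kn\Big)^{r-1}\Big)^k\le3^{-k}.$$
These bounds sum to at most $1/2$. □

The second family is arithmetic. For a prime $p>2\delta$, the *midpoint system* has position set $\mathbb Z_p$. The position $x$ has $\delta$ moves, with outcome sets $\{x-g,x+g\}$ for $g=1,\dots,\delta$. These sets are pairwise disjoint.

In a closed set, every element is the midpoint of two other elements. Such sets are called *balanced*, and they are known to have at least logarithmic size [2, 13]. We include a proof.

**Lemma 9.** *Every non-empty closed set of the midpoint system has at least $1+\log p$ elements.*

*Proof.* At each element of the set, choose a move inside the set and draw arcs to its two outcomes. Take a strongly connected component that no arc leaves. It has $k\ge3$ vertices. Let $A$ be its adjacency matrix, fix a vertex $z$ in it, and let $\Lambda$ be the matrix $2I-A$ with the row and column of $z$ deleted.

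By the midpoint equations, the non-zero vector $(x-z)_{x\ne z}$ lies in the kernel of $\Lambda$ modulo $p$. Thus $p$ divides $\det\Lambda$. By the directed matrix-tree theorem, $\det\Lambda$ is the number of spanning trees directed towards $z$. This number is at least $1$ by strong connectivity, and at most $2^{k-1}$ since all out-degrees are $2$. Hence $p\le2^{k-1}$. □

**Theorem 10.** *Let $r\ge2$ and $5rd\le N\le M\le Nd$. There is a $d$-robust safety game of branching $r$, with at most $N$ positions and at most $M$ moves, in which every arena-based or stand-alone winning strategy has size at least $\Phi/72$. For $r=2$, there is such a game in which every winning strategy of either type has size at least $\Phi L/20$.*

*Proof.* By Lemma 3(b), it suffices to construct $d$-systems in which all closed sets containing the initial position are large. Put $\delta=\lfloor M/N\rfloor$ and $c=\lceil d/\delta\rceil$. Then $\delta\ge M/(2N)$ and $d\le c\delta\le2d$.

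Any $\delta$-system with at most $N/c$ positions can be enlarged as follows. Discard its unused moves, and take the positions $V\times\{1,\dots,c\}$ and the moves $W\times\{1,\dots,c\}$. Let $(w,i)$ have the outcomes $\operatorname{Out}(w)\times\{i\}$. Give $(v,j)$ any $d$ of the moves in $W(v)\times\{1,\dots,c\}$, and start at $(v_0,1)$.

The result is a $d$-system with at most $N$ positions and at most $N\delta\le M$ moves. Its closed sets project onto closed sets of the original system. So we only need suitable $\delta$-systems with at most $N/c$ positions.

For the first claim, put $n=\lfloor N/c\rfloor$. Since $rc\delta\le2rd\le N$, we have $n\ge r\delta$. Also
$$n\ge\frac N{2c}\ge\frac{N\delta}{4d}\ge\frac M{8d}.$$
Lemma 8 gives a system whose non-empty closed sets have size at least
$$\frac M{8d}\Big(\frac N{9M}\Big)^{1/(r-1)}\ge\frac\Phi{72}.$$

For the second claim, use Bertrand's postulate to choose a prime $p$ with $2\delta<p\le4\delta$. Put $h=\lfloor N/(10d)\rfloor\ge N/(20d)$, and take a binary tree with $h$ leaves in which every inner node has two children.

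Place a copy of the midpoint system at each leaf, and $\delta$ positions numbered $1,\dots,\delta$ at each inner node. A position at an inner node has $\delta$ moves. The outcomes of its $i$-th move are the positions numbered $i$ at the two children. The initial position lies at the root.

This $\delta$-system has at most $5h\delta\le N/c$ positions. A closed set containing the initial position meets each of the $h$ copies in a non-empty closed set. By Lemma 9, its size is at least
$$h\log(2p)\ge h\log(4\delta)\ge\frac{NL}{20d}=\frac{\Phi L}{20}.\qquad\square$$

Thus the one-player bound $O(N/d)$ fails against a binary opponent, although only by a polylogarithmic factor.

## 6 Finding small strategies in robust safety games

Theorem 4 takes the fans as input. In safety games, they can be computed at the cost of a constant factor.

**Corollary 11.** *Fix $r\ge2$. Given $d$ and a $d$-robust safety game of branching $r$, a positional winning strategy of size $O(\Phi L^2)$ can be computed in expected polynomial time. Here $N=|V_0|$ and $M=\max(|V_0|,|V_1|)$.*

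*Proof.* Start with all positions. At each remaining position, greedily build an inclusion-maximal fan from the moves whose outcomes all remain. If one of these fans has fewer than $d/r$ moves, delete its position and repeat.

Let $Z$ be the winning region of the $d$-offering game. Each $v\in Z$ has a $d$-fan with all outcomes in $Z$. As long as all of $Z$ remains, each of these $d$ moves shares an outcome with the greedy fan at $v$. The greedy fan then has at least $d$ outcomes, and so at least $d/r$ moves. Hence no element of $Z$ is ever deleted.

We end with a $\lceil d/r\rceil$-system containing $v_0$, and apply Theorem 4. □

The different exponents for $r=2$ and $r=3$ also affect exact minimisation. Call a safety game *$\varepsilon$-dense* if every position has a fan of size at least $\varepsilon|V_0|$.

**Corollary 12.**

(a) *Fix $\varepsilon>0$. In $\varepsilon$-dense safety games of branching $2$ with $N$ positions, a smallest arena-based winning strategy can be computed deterministically in time $N^{O(\log^2N)}$ times a polynomial in the size of the game.*

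(b) *For $\frac14$-dense safety games of branching $3$, deciding whether there is an arena-based winning strategy of at most a given size is NP-hard under randomised polynomial-time reductions.*

*Proof.* In a safety game, the least size of an arena-based winning strategy is the least size of a set that contains $v_0$ and is closed with respect to all available moves.

(a) Apply Theorem 4 with $d=\lceil\varepsilon N\rceil$ and $M=Nd$. It gives such a set of size $O(\varepsilon^{-1}\log^2(2N))$. It thus suffices to try all sets of positions in order of increasing size.

(b) The decision problem is NP-hard for safety games [6, Theorem 11]. In the games constructed there, only the forced first move has more than one outcome. Replacing it by a binary tree of forced moves adds the same number to the size of every positional winning strategy. So the problem is NP-hard for branching $2$.

Take such an instance, with $h$ positions and a size bound $k\le h$. Add a random system from Lemma 8 with $r=3$, $\delta=h^2$ and $n=3h^2$. Give every old position, in addition to its own moves, the fan of one fixed new position. There are at most $4h^2$ positions and each has an $h^2$-fan, so the game is $\frac14$-dense.

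All old strategies remain available, so yes-instances are always mapped to yes-instances. A winning strategy that uses a new move visits a non-empty closed set of the random system. With probability at least $1/2$, every such set has more than $3h^2/\sqrt{9h^2}=h$ elements. In that event, a no-instance is mapped to a no-instance. □

## 7 Conclusion

Freedom of choice forces small winning strategies in two-player games, as it forces short cycles in digraphs. For fixed branching and $5rd\le N\le M\le Nd$, the worst-case size in $d$-robust Rabin games is a weighted geometric mean of $N$ and $M$, divided by $d$, up to a factor $O(\log^2(2M/N))$. The bounds are the same for arena-based and stand-alone strategies, and they are tight up to a constant when $M=O(N)$.

We have not determined the exact power of the logarithm. For $r=2$, the necessary factor lies between $L$ and $L^2$. For $r\ge3$, we do not know whether any unbounded factor is needed. Our lower bounds for stand-alone strategies also use actions that are specific to each position. It would be interesting to know what happens when player 0 has only $O(d)$ actions in total.
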